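# Global Convergence of DessiLBI via Disjoint Intervals of Loss Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** DessiLBI, introduced by Fu et al., trains a dense network together with a sparse copy of its weights. Their main theorem states that, under a Kurdyka-Łojasiewicz (KL) assumption, the iterates converge to a critical point from any initialization. This note gives a short, self-contained proof. The length of each step is bounded by the integral of one fixed function over an interval of loss values, and different steps receive disjoint intervals. The KL property is then needed at only one point, and no abstract convergence theorem, uniformization lemma or recursion between steps is used. One constant in the published statement must be corrected, because a Lasso example fails to converge at a step size that the statement allows. We prove the theorem under the original assumptions, on the largest range of step sizes that they can guarantee.

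## 1 Introduction

Sparse neural networks are usually obtained by pruning a trained dense model. The Deep structure splitting Linearized Bregman Iteration (DessiLBI) of Fu et al. [1] instead builds a sparse model during training. It couples the weights $W$, updated by gradient descent, to a structural parameter $\Gamma$, updated by mirror descent with a nonsmooth penalty. Its theoretical guarantee is the global convergence theorem [1, Theorem 1].

The difficulty in that theorem is that $\Gamma$ may stand still while the gradient is large, so the steps do not control the gradient of the loss. Following Benning et al. [2], one passes to an auxiliary function $F$, which has a subgradient bounded by the step length. This bound holds at the *end* of the step, whereas the classical KL computation needs it at the *start*. Existing proofs therefore estimate each step through the previous one. This requires a single KL inequality along an unbroken run of iterates, which takes further work to secure.

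Can each step be estimated on its own? We show that it can.

**Disjoint intervals.** Measure the loss from its limiting value. A step of length $d$ carries the loss across an interval $(u,u+\rho d^2)$, where $\rho>0$ is fixed. A level $t$ in this interval is less than $2u$ or less than $2\rho d^2$. In the first case the KL inequality bounds $1/d$ by an integrable function of $t$. In the second case $1/d<\sqrt{2\rho/t}$, which is also integrable. Integrating $1/d$ over the interval gives $\rho d$, and the loss never crosses the same level twice.

**Contributions.** (1) We prove the global convergence of DessiLBI directly from the definition of the KL property. (2) We show that the step size bound printed in [1] is too large, and we determine the sharp bound. (3) The same proof covers the entire printed range if the two parameters are updated one after the other.

## 2 Related Works

### 2.1 Mirror Descent Algorithm

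Chen, Fan and So [3] recently proved convergence of the iterates for nonconvex Bregman proximal methods. Their kernels are differentiable in the interior of the domain, which excludes the Lasso and group Lasso kernels of DessiLBI.

### 2.2 Linearized Bregman Iteration

The closest work is that of Benning et al. [2], extended in [4]. The function $F$, the computations in Appendix A.4 and the telescoped dual update used at the end of our proof all appear there, and we claim no novelty for them. Our interlacing of the loss values with the values of $F$ is also familiar from majorization-minimization; see [5, Proposition 7.1].

The proof in [1] follows [2] and then invokes the abstract result of Attouch, Bolte and Svaiter [6]. That result requires the decrease to control the increments of all variables, including a subgradient variable $g_k$. The estimate derived in [1] controls only those of $(W_k,\Gamma_k)$. Our argument needs $g_k$ only to be bounded. Convergence of $g_k$, which the appendix of [1] also asserts, is not part of the main theorem and is not claimed here.

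### 2.3 Kurdyka-Łojasiewicz Framework

The simplest complete route known to us combines the estimates of [2] with the scheme of Bolte, Sabach and Teboulle [7]. Lewis and Tian [5, Theorems 5.4 and 6.5] give a condensed version of this scheme, and recent frameworks [8], [9] still rely on its uniformization lemma. The scheme has four parts:

1. Show that the cluster set is compact and attracts the sequence, and that $F$ is constant on it.
2. Merge the local KL inequalities into one that holds near this set.
3. Treat separately the case in which the limiting value is reached in finite time.
4. Derive and sum a recursion between consecutive step lengths.

In our proof, a finite cover and the value of $F$ at one cluster point replace the first part. The second and third parts disappear, and the fourth becomes a single integral.

Bounding length by an integral over function values goes back to Łojasiewicz and Kurdyka [10], [11] for gradient flows. One-step discrete versions are known when the gradient is controlled at the start of the step [12], and for exact proximal steps [13]. A square root term like ours occurs in standard tail estimates [5, Section 5]. What we have not seen elsewhere is the one-step bound (12), which needs control only at the end of the step, and its use to localize the argument.

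## 3 Inverse Scale Spaces and DessiLBI

Let $\widehat{\mathcal L}_n:\mathbb R^m\to\mathbb R$ be the empirical loss, let $\Omega$ be a convex penalty, and let $\kappa,\nu>0$. All norms are Euclidean. For $P=(W,\Gamma)$, the augmented loss is

$$\bar{\mathcal L}(P)=\widehat{\mathcal L}_n(W)+\frac1{2\nu}\|W-\Gamma\|^2. \tag{1}$$

The inverse scale space dynamics are $\dot W=-\kappa\nabla_W\bar{\mathcal L}$ and $\dot V=-\nabla_\Gamma\bar{\mathcal L}$, with $V-\Gamma/\kappa\in\partial\Omega(\Gamma)$. DessiLBI is their discretization with step size $\alpha$:

$$W_{k+1}=W_k-\kappa\alpha\nabla_W\bar{\mathcal L}(W_k,\Gamma_k), \tag{2a}$$

$$V_{k+1}=V_k-\alpha\nabla_\Gamma\bar{\mathcal L}(W_k,\Gamma_k), \tag{2b}$$

$$\Gamma_{k+1}=\operatorname{Prox}_{\kappa\Omega}(\kappa V_{k+1}). \tag{2c}$$

Here $\operatorname{Prox}_{R}(v)$ is the minimizer of $R+\frac12\|\cdot-v\|^2$.

This is the form analyzed in [1, Section 4 and Appendix A]. That paper also writes (2c) as $\kappa\operatorname{Prox}_\Omega(V_{k+1})$. The two expressions agree for positively homogeneous penalties such as the Lasso and group Lasso. In general, the second is (2c) for the penalty $\kappa\Omega(\cdot/\kappa)$.

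## 4 Global Convergence of DessiLBI

The hypotheses are those of [1, Assumption 1].

**Assumption 1.**

- (a) $\widehat{\mathcal L}_n$ is differentiable and its gradient is $L$-Lipschitz, with $L>0$.
- (b) The sublevel sets of $\widehat{\mathcal L}_n$ are bounded.
- (c) $\widehat{\mathcal L}_n$ is bounded below.
- (d) $\Omega$ is proper, lower semicontinuous and convex, and its subgradients are uniformly bounded over each compact set.
- (e) With $\Omega^*$ the convex conjugate of $\Omega$, the function

$$F(P,g)=\alpha\bar{\mathcal L}(P)+\Omega(\Gamma)+\Omega^*(g)-\langle\Gamma,g\rangle \tag{3}$$

has the KL property (Definition 1 in Appendix A.1) at every point where $\partial F\ne\emptyset$.

**Remark 1.** Under (a), $\nabla\bar{\mathcal L}$ is Lipschitz with constant

$$\Lambda=\frac L2+\frac1\nu+\sqrt{\frac{L^2}4+\frac1{\nu^2}}. \tag{4}$$

Indeed, if $W$ and $\Gamma$ move by distances $s$ and $t$, the two blocks of the gradient move by at most $(L+\nu^{-1})s+\nu^{-1}t$ and $\nu^{-1}s+\nu^{-1}t$. The symmetric $2\times2$ matrix of these coefficients has norm $\Lambda$.

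**Theorem 1 (Global Convergence of DessiLBI).** *Let Assumption 1 hold, and let $M>0$ be any Lipschitz constant of $\nabla\bar{\mathcal L}$, for example $M=\Lambda$. If*

$$0<\alpha<\frac2{\kappa M},$$

*then, from any initialization, the iterates (2) satisfy $\sum_k\|P_{k+1}-P_k\|<\infty$. Moreover, $(W_k,\Gamma_k)$ converges to a critical point of $\bar{\mathcal L}$, and $W_k$ converges to a critical point of $\widehat{\mathcal L}_n$.*

The proof is in Appendix A. As in [1], the theorem applies to networks with smooth activations.

**Corollary 1.** *Suppose that the loss and the activations of a network are smooth and definable in a common o-minimal structure, that $\Omega$ is the group Lasso penalty, and that (a)–(c) hold. Then the conclusions of Theorem 1 hold for $0<\alpha<2/(\kappa\Lambda)$.*

## 5 Step Size of DessiLBI

The condition printed in [1] is

$$0<\alpha<\frac2{\kappa(L+\nu^{-1})}. \tag{5}$$

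It comes from the assertion that $\nabla\bar{\mathcal L}$ is $(L+\nu^{-1})$-Lipschitz. Whenever that assertion holds, Theorem 1 gives the whole range (5). In general the constant is $\Lambda$, which exceeds $L+\nu^{-1}$ by at most $1/(L\nu^2)$. No proof can avoid this correction.

**Proposition 1.**

*(i) There is a one-dimensional problem with quadratic loss, Lasso penalty and $V_0=\Gamma_0=0$ that satisfies Assumption 1 and (5), but for which $W_k$ does not converge.*

*(ii) For all $L,\nu,\kappa>0$ and all $\alpha\ge2/(\kappa\Lambda)$, there is a problem satisfying Assumption 1, with $V_0=\Gamma_0=0$, for which $P_k$ does not converge.*

The printed range is valid if (2b) uses the newly computed weights.

**Proposition 2.** *Replace $W_k$ by $W_{k+1}$ in (2b). Then Assumption 1 and (5) imply all the conclusions of Theorem 1.*

Both propositions are proved in Appendix B. Neither is used in the proof of Theorem 1.

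## 6 Conclusion

The steps of DessiLBI cross disjoint intervals of loss values, and near a cluster point each interval controls the length of its own step. Compactness then gives finite total length, and boundedness of the dual variable forces the limit to be critical. The argument works for every $\alpha<2/(\kappa\Lambda)$, and Assumption 1 guarantees convergence for no larger step size.

## Appendix A. Proof of Theorem 1

Write

$$f=\alpha\bar{\mathcal L},\qquad g_k=V_k-\Gamma_k/\kappa,\qquad p_k=(0,g_k),$$

$$\Delta_k=P_{k+1}-P_k,\qquad d_k=\|\Delta_k\|,\qquad Q_k=(P_{k+1},g_k).$$

By (2c), $g_k\in\partial\Omega(\Gamma_k)$ for $k\ge1$. After discarding the initial point, we may assume this for $k=0$ as well. Equations (2a) and (2b) read

$$\nabla f(P_k)+p_{k+1}-p_k=-\Delta_k/\kappa. \tag{6}$$

### A.1 Kurdyka-Łojasiewicz Property

We write $\partial F$ for the limiting subdifferential. All we use about it is that $\partial F(Q)$ contains every Fréchet subgradient, that is, every $v$ with $F(Q')\ge F(Q)+\langle v,Q'-Q\rangle+o(\|Q'-Q\|)$.

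**Definition 1.** $F$ has the *KL property* at $\bar Q$ if there exist a neighborhood $U$ of $\bar Q$, a number $\eta\in(0,\infty)$ and a continuous concave function $\phi:[0,\eta)\to[0,\infty)$ such that $\phi(0)=0$, $\phi$ is $C^1$ with $\phi'>0$ on $(0,\eta)$, and

$$\phi'\big(F(Q)-F(\bar Q)\big)\,\operatorname{dist}\big(0,\partial F(Q)\big)\ge1 \tag{7}$$

for all $Q\in U$ with $0<F(Q)-F(\bar Q)<\eta$.

The function (3) is lower semicontinuous. The Fenchel-Young inequality gives

$$F(P,g)\ge f(P),\quad\text{with equality}\iff g\in\partial\Omega(\Gamma)\iff\Gamma\in\partial\Omega^*(g). \tag{8}$$

Also, $F$ is the sum of the $C^1$ function $f(P)-\langle\Gamma,g\rangle$ and the convex function $\Omega(\Gamma)+\Omega^*(g)$. The gradient of the first plus a subgradient of the second is a Fréchet subgradient. Hence

$$\big(\nabla f(P)+(0,a-g),\ b-\Gamma\big)\in\partial F(P,g)\quad\text{for } a\in\partial\Omega(\Gamma),\ b\in\partial\Omega^*(g). \tag{9}$$

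### A.2 KL Property in Deep Learning and Proof of Corollary 1

Every proper lower semicontinuous function that is definable in an o-minimal structure has the KL property wherever its subdifferential is nonempty [14], [15]. This includes the semialgebraic case. We use this result only for the corollary and the examples.

In Corollary 1, $\Omega$ is a semialgebraic norm, so (d) holds. Its conjugate is the indicator function of the dual unit ball, which is semialgebraic. Sums and compositions of definable functions are definable, so $F$ is definable and (e) holds. Theorem 1 therefore applies. ∎

### A.3 Proof of Theorem 1

Put $\rho=1/\kappa-\alpha M/2>0$ and $C=\alpha M+1/\kappa+1$. We use two estimates, both verified in A.4:

$$f(P_{k+1})\le F(Q_k)\le f(P_k)-\rho d_k^2, \tag{10}$$

$$\operatorname{dist}\big(0,\partial F(Q_k)\big)\le Cd_k. \tag{11}$$

By (10) and (c), $f(P_k)$ decreases to a finite limit $f_*$, and $F(Q_k)\to f_*$. Since $\bar{\mathcal L}(P_k)\le\bar{\mathcal L}(P_0)$, conditions (b), (c) and (d) bound $W_k$, $W_k-\Gamma_k$ and $g_k$ in turn.

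**Finite length.** Suppose that $\sum_kd_k=\infty$. Then there is a point $\bar Q=(\bar P,\bar g)$ such that

$$\sum_{k:\,Q_k\in U}d_k=\infty\quad\text{for every neighborhood } U \text{ of }\bar Q.$$

Otherwise, finitely many neighborhoods with finite sums would cover the compact closure of $\{Q_k\}$. A subsequence of $(Q_k)$ tends to $\bar Q$, so (8) and lower semicontinuity give

$$f_*=f(\bar P)\le F(\bar Q)\le\lim_kF(Q_k)=f_*.$$

Thus $F(\bar Q)=f_*$. Equality holds in (8) at $\bar Q$, so $\partial F(\bar Q)\neq\emptyset$ by (9). Take $U,\eta,\phi$ from the KL property at $\bar Q$.

Let $u_k=F(Q_k)-f_*\ge0$, and consider the open intervals

$$I_k=(u_k,\ u_k+\rho d_k^2).$$

By (10), $I_k$ lies between $f(P_{k+1})-f_*$ and $f(P_k)-f_*$. These intervals are therefore pairwise disjoint, and they lie in $(0,\eta)$ from some index $k_0$ on.

Let $k\ge k_0$ with $Q_k\in U$ and $d_k>0$, and let $t\in I_k$. At least one of the following cases occurs.

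- If $t/2<\rho d_k^2$, then $1/d_k\le\sqrt{2\rho/t}$.
- If $t/2<u_k$, then $0<u_k<\eta$. By (7), (11) and concavity, $1/d_k\le C\phi'(u_k)\le C\phi'(t/2)$.

Integrating over $I_k$, which has length $\rho d_k^2$, gives

$$\rho d_k\le\int_{I_k}\Big(\sqrt{2\rho/t}+C\phi'(t/2)\Big)\,dt. \tag{12}$$

The integrand is positive and the intervals are disjoint, so

$$\rho\sum_{k\ge k_0:\,Q_k\in U}d_k\le\int_0^\eta\Big(\sqrt{2\rho/t}+C\phi'(t/2)\Big)\,dt=2\sqrt{2\rho\eta}+2C\phi(\eta/2)<\infty.$$

This contradicts the choice of $\bar Q$. Hence $\sum_kd_k<\infty$, and $P_k$ converges to some $P_\infty=(W_\infty,\Gamma_\infty)$.

**Criticality.** The sequence $z_k=P_k/\kappa+p_k$ is bounded, and $z_k-z_{k+1}=\nabla f(P_k)$ by (6). Therefore

$$\nabla f(P_\infty)=\lim_{K\to\infty}\frac1K\sum_{k=0}^{K-1}\nabla f(P_k)=\lim_{K\to\infty}\frac{z_0-z_K}K=0.$$

Finally, $\nabla\widehat{\mathcal L}_n=\nabla_W\bar{\mathcal L}+\nabla_\Gamma\bar{\mathcal L}$ by (1), so $\nabla\widehat{\mathcal L}_n(W_\infty)=0$. ∎

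### A.4 Sufficient Descent and Relative Error Properties

**Proof of (10).** The left inequality is (8). Since $g_k\in\partial\Omega(\Gamma_k)$ and $g_{k+1}\in\partial\Omega(\Gamma_{k+1})$,

$$F(Q_k)-f(P_{k+1})=\Omega(\Gamma_{k+1})-\Omega(\Gamma_k)-\langle g_k,\Gamma_{k+1}-\Gamma_k\rangle\le\langle p_{k+1}-p_k,\Delta_k\rangle.$$

Since $\nabla f$ is $\alpha M$-Lipschitz,

$$f(P_{k+1})-f(P_k)\le\langle\nabla f(P_k),\Delta_k\rangle+\tfrac12\alpha Md_k^2. \tag{13}$$

Add the two inequalities. By (6), the inner products sum to $-d_k^2/\kappa$. ∎

**Proof of (11).** Apply (9) at $Q_k$ with $a=g_{k+1}$ and $b=\Gamma_k$. By (6), the resulting subgradient is

$$\big(\nabla f(P_{k+1})-\nabla f(P_k)-\Delta_k/\kappa,\ \Gamma_k-\Gamma_{k+1}\big),$$

whose norm is at most $Cd_k$. ∎

## Appendix B. Proofs for Section 5

### B.1 Proof of Proposition 1

In both examples, (a)–(d) are immediate, and (e) holds because $F$ is semialgebraic.

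(i) Take $\widehat{\mathcal L}_n(W)=\frac32(W-3)^2$, $\Omega=|\cdot|$, $\nu=\frac12$, $\kappa=1$ and $\alpha=\frac13$. Then $L=3$, and (5) reads $\alpha<\frac25$. The iteration is

$$W_{k+1}=3-\tfrac23(W_k-\Gamma_k),\qquad V_{k+1}=V_k+\tfrac23(W_k-\Gamma_k),$$

with $\Gamma_{k+1}=V_{k+1}-1$ whenever $V_{k+1}\ge1$. Start from $W_0=3$ and $V_0=\Gamma_0=0$. Induction on $k\ge0$ gives

$$W_{k+1}=3-\tfrac45(-1)^k-\tfrac65\left(\tfrac23\right)^k,$$

$$\Gamma_{k+1}=V_{k+1}-1=3+\tfrac25(-1)^k-\tfrac{12}5\left(\tfrac23\right)^k>0.$$

So $W_k$ has the two cluster points $11/5$ and $19/5$.

(ii) Take $\widehat{\mathcal L}_n(W)=\frac L2W^2$, $\Omega=0$, $W_0=1$ and $V_0=\Gamma_0=0$. Then $P_{k+1}=(I-\kappa\alpha A)P_k$, where

$$A=\begin{pmatrix}L+\nu^{-1}&-\nu^{-1}\\-\nu^{-1}&\nu^{-1}\end{pmatrix}.$$

This matrix has the eigenvalue $\Lambda$. A corresponding eigenvector $e$ has first coordinate $e_1\neq0$, because the off-diagonal entries are nonzero. Hence $\langle e,P_k\rangle=(1-\kappa\alpha\Lambda)^ke_1$, which has no limit when $\kappa\alpha\Lambda\ge2$. ∎

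### B.2 Proof of Proposition 2

Identity (6) now holds with $\nabla f(P_k)$ replaced by

$$G_k=\big(\nabla_Wf(W_k,\Gamma_k),\ \nabla_\Gamma f(W_{k+1},\Gamma_k)\big).$$

The map $\nabla_Wf$ is $\alpha(L+\nu^{-1})$-Lipschitz in $W$, and $\nabla_\Gamma f$ is $\alpha\nu^{-1}$-Lipschitz in $\Gamma$. Moving first $W$ and then $\Gamma$ therefore gives (13) with $G_k$ in place of $\nabla f(P_k)$ and $L+\nu^{-1}$ in place of $M$. So (10) holds with $\rho=1/\kappa-\alpha(L+\nu^{-1})/2$, which is positive by (5).

Since $\|G_k-\nabla f(P_k)\|\le\alpha d_k/\nu$, estimate (11) holds with $C=\alpha\Lambda+\alpha/\nu+1/\kappa+1$. The finite length argument of A.3 applies unchanged. The criticality argument also applies, because $z_k-z_{k+1}=G_k\to\nabla f(P_\infty)$. ∎
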